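# Quenched scaling limit of the Random Language Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the quenched thermodynamics of the Random Language Model (RLM) to leading order in its scaling limit. In this limit the numbers $N,T$ of hidden and observable symbols diverge at fixed positive $x=\tilde\epsilon_d\log N$, $y=\tilde\epsilon_s\log T$ and $\tau=\log T/\log N$. For a typical weighted grammar we determine the free energy up to $O(\log\log N)$ per word, simultaneously for trees of every size and shape. We also determine the leading energies and derivation entropies of both weighted and normalized grammars.

The semi-annealed freezing point $x_c=1/8$ is proved for normalized grammars. For weighted grammars it fails when $y<1/4$: long sentences freeze at $x_c=1/(8-4\phi)$, where $\phi=\min\{1,\tau(1/(4y)-1)_+\}$.

For normalized grammars with $x<1/8$ we obtain two further exact results. The first is the limiting entropy rate of large trees of height at most $N^{1/3}$. The second is the growth exponent of the number of distinct branching rules in corpora of $O(N)$ sentences at fixed emission probability. Both differ from their semi-annealed values.

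## I. Introduction

Entropy rates and vocabulary growth are among the few quantitative regularities shared by human languages. One way to ask whether syntax alone can produce them is to draw a grammar at random and study the text it generates. The Random Language Model [1] does this for context-free grammars with lognormal rule weights.

Ref. [1] found numerically that the entropy of the language falls sharply as the weights broaden. Ref. [2] questioned whether this is a phase transition. Refs. [3,4] then identified the relevant scaling limit and connected it to Derrida's Random Energy Model (REM) [5]. Ref. [6] has since used this connection to obtain the leading entropy of the rules of a single symbol.

The most complete theory is that of De Giuli [3]. It predicts that the hidden layer freezes at $x_c=1/8$ whatever the surface temperature, in weighted and normalized grammars alike, and it gives laws for the energy, entropy and number of distinct rules. These predictions rest on a semi-annealed approximation, and the quenched problem is left open there. The obstacle is that one set of weights serves every node, so a large tree can reuse an exceptional rule without limit.

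Here we control this reuse rigorously, with bounds that are uniform in the tree. For normalized grammars, this proves the leading thermodynamics of Ref. [3]. For weighted grammars it gives a different phase diagram. A cold surface selects the hidden symbols at the leaves, which uses up hidden entropy and moves the freezing point of long sentences as far as $x=1/4$.

### A. Roadmap

Section II states the main result, Theorem 1, and describes the phase diagram. Section III proves the inequality that controls repeated rules. Section IV constructs derivations that attain the resulting bound. Section V combines the two and then computes the frozen entropy (Theorem 2). Section VI treats the number of distinct rules (Theorem 3).

### B. Model definition

There are $N$ hidden symbols $a,b,c$ and $T$ words $B$. Branching rules $a\to bc$ have log-weights $X_{abc}$, and lexical rules $a\to B$ have log-weights $Y_{aB}$. These are independent centered Gaussians of variances $1/(2\tilde\epsilon_d)$ and $1/(2\tilde\epsilon_s)$. The symbol $a$ is the *head* of the rule. The rules of one kind with a given head form a *row*.

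Let $\mathcal T$ be an ordered binary tree with $\ell\ge2$ leaves, $n=\ell-1$ branches and $\nu=n+\ell$ nodes. A derivation $(\sigma,o)$ gives each node a hidden symbol, the root having symbol $1$, and gives each leaf a word. Each node $i$ thus carries one rule $r(i)$. As in Ref. [3], there are two models.

* **Model W (weighted).** A derivation has probability proportional to $\exp(\sum X_{r(i)}+\sum Y_{r(i)})$. The sum of these weights is $Z(\mathcal T)$. We omit the deterministic prefactor $N^{-2n}T^{-\ell}$.
* **Model P (normalized).** Each row is first normalized, so that for example $M_{abc}=e^{X_{abc}}/\sum_{b',c'}e^{X_{ab'c'}}$. A derivation has the product of the probabilities of its rules.

Brackets $\langle\cdot\rangle$ and Shannon entropies $H$ refer to a fixed grammar and tree. The entropy rates are
$$H_d=H(\sigma)/(2n),\qquad H_{s|d}=H(o|\sigma)/\ell .$$

We write
$$L=\log N,\qquad \eta=\frac{\log L}{L},\qquad \beta=\frac1{\sqrt x},\qquad \gamma=\sqrt{\frac\tau y}.$$
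The triple $(x,y,\tau)$ stays in a compact subset of $(0,\infty)^3$, and $N$ is large. In Theorem 1 and its proof, constants $C,c>0$ and those implied by $O(\cdot)$ depend only on this compact set.

Define the *score* $g_r$ of a rule by $X_r=\beta Lg_r$ or $Y_r=\gamma Lg_r$. Scores are independent, with density $\sqrt{L/\pi}\,N^{-g^2}$. For bounded $t\ge0$,
$$\mathbb P(|g|\ge t)\le N^{-t^2},\qquad \mathbb P(g\ge t)\ge N^{-t^2}/L. \tag{1}$$
By a union bound, with probability $1-O(1/L)$,
$$g_r^2\le 4+\tau\ \text{ for all rules},\qquad g_r^2\le1+\tau+\eta\ \text{ for all lexical rules}. \tag{2}$$

## II. Connection to a generalized Random Energy Model

### A. Variational formula

To motivate the result, consider a single branch. Its lexical rule $b\to B$ is one of $T$ if $b$ is given. In model W, however, $b$ is also summed over, so the rule can be the best of $NT$. The price is that $b$ can no longer be chosen to improve the branching rule.

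On a general tree, ignoring repetition, about $N^{S(u,v)}$ derivations have branching scores near $u$ and lexical scores near $v$. Their total weight is about $N^{J(u,v)}$, where
$$S(u,v)=n(2-u^2)+\ell(\tau-v^2),\qquad J(u,v)=S(u,v)+\beta nu+\gamma\ell v .$$
The attainable scores should then be
$$K_W=\{u,v\ge0:\ u^2\le2,\ v^2\le1+\tau,\ S(u,v)\ge0\},$$
$$K_P=\{u,v\ge0:\ u^2\le2,\ v^2\le\tau\}\subset K_W .$$
Let $(u_*,v_*)$ maximize $J$ over the set belonging to the model considered. Put
$$\phi=\min\Big\{1,\ \tau\Big(\frac1{4y}-1\Big)_+\Big\}\ \text{ in model W},\qquad \phi=0\ \text{ in model P}.$$

**Theorem 1.** *With probability at least $1-C/\log N$ over the grammar, the following hold for all trees with $\ell\ge2$ at once. In model W,*
$$\Big|\log Z(\mathcal T)-\log N\,\max_{K_W}J\Big|\le C\ell\log\log N. \tag{3}$$
*In both models,*
$$\Big\langle\sum_{\rm branches}(g_{r(i)}-u_*)^2+\sum_{\rm leaves}(g_{r(i)}-v_*)^2\Big\rangle\le C\ell\eta, \tag{4}$$
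$$\frac{H_d}{\log N}=\Big(1-\frac{\ell\phi}{2n}-\frac1{8x}\Big)_++O(\sqrt\eta),\qquad \frac{H_{s|d}}{\log T}=\Big(1-\frac1{4y}\Big)_++O(\sqrt\eta). \tag{5}$$

No relation between $\ell$ and $N$ is assumed, and the tree may depend on the grammar. Equation (3) also holds for $Z$ summed over the at most $4^\ell$ shapes, and it adds over the sentences of a corpus. By Eq. (4), the hidden energy per branch of Ref. [3], namely the mean of $2\log N-X_{r(i)}$, equals $(2-\beta u_*+O(\sqrt\eta))\log N$.

The variational problem has the form found by Bolthausen and Kistler [7] for a nonhierarchical generalized REM. Their model has a fixed number of independent families of energies. Theorem 1 shows that this form survives when the same energies are used at arbitrarily many nodes.

### B. Phase diagram

In model P, $u_*=\min(\beta/2,\sqrt2)$ and $v_*=\min(\gamma/2,\sqrt\tau)$. This gives the leading energy and entropy of Ref. [3].

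In model W, introduce a multiplier $\lambda\ge0$ and maximize $J+\lambda S$ over the rectangle $u^2\le2$, $v^2\le1+\tau$. This gives
$$u_*=\min(\kappa\beta/2,\sqrt2),\qquad v_*=\min(\kappa\gamma/2,\sqrt{1+\tau}), \tag{6}$$
where $\kappa=1/(1+\lambda)$ is the largest number in $(0,1]$ for which $S\ge0$. Since $S(\frac12,\frac12)\ge0$, we have $u_*,v_*\ge c$ uniformly in $\ell$.

By Eq. (5), the leading hidden entropy of long sentences vanishes exactly for $x\le x_c$, where
$$\boxed{\,x_c=\frac1{8-4\phi}\,}. \tag{7}$$
In model W this equals $1/8$ for $y\ge1/4$. It rises as $y$ decreases, and equals $1/4$ for $y\le\tau/(4+4\tau)$. For example, at $\tau=1$, $y=1/16$, $x=1/5$, the semi-annealed theory gives $H_d\simeq\frac38\log N$, whereas in fact $H_d=o(\log N)$.

The frozen phase also has internal structure. For $y<1/4$, $x\le x_c$ and $\ell\to\infty$, Eq. (6) becomes
$$u_*^2=2-f,\qquad v_*^2=\tau+f,\qquad f=\min\Big\{1,\frac{\tau(2x-y)_+}{y+\tau x}\Big\}.$$
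The limiting energy therefore has a further kink at $x=y/2$. When $y<\tau/(4+4\tau)$ it has another at $x=y(1+\tau)/\tau$. The two models have the same $(u_*,v_*)$ if and only if $y\ge\min(1/4,2x)$.

Ref. [3] contains two hints of this coupling. Its Appendix A finds a breakdown of the law of large numbers, attributed there to observables involving words, on a curve that coincides with Eq. (7) for $0<\phi<1$. Its simulations of model W also show fewer hidden symbols reaching the surface.

## III. Repeated rules

Give each rule the auxiliary weight $Q_r=N^{g_r^2}\ge1$. The key estimate is that reuse of these weights gains at most a power of $\log N$ per node.

**Lemma 1.** *With probability $1-O(1/L)$, every tree satisfies*
$$\sum_{\sigma,o}\prod_iQ_{r(i)}\le N^{2n}\,T^\ell L^{9\ell}. \tag{8}$$

We prove this by slicing the rule multiplicities into layers, in each of which a rule occurs once. A single first-moment bound over all possible layers then controls all trees.

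### A. Layers

Choose $\Lambda=CL$ larger than both $1+\log_2N$ and $1+\log(N^2+T)$.

A *ranked alphabet* $(\mathcal A,\rho)$ is a set of hidden symbols with a function $\rho$, such that $\rho(s_j)=2^{\lfloor\log_2j\rfloor}$ for some enumeration $s_1=1,s_2,\dots,s_k$ of $\mathcal A$. The enumeration itself is not recorded. Give it the weight
$$w_0(\mathcal A,\rho)=\prod_{a\in\mathcal A\setminus\{1\}}\frac{\rho(a)}{e^3N}.$$
The number $k_j$ of symbols with $\rho=2^j$ depends only on $k$. Alphabets of size $k$ therefore have total weight at most
$$e^{-3(k-1)}\prod_{1\le j\le\log_2k}\frac{(2^j)^{k_j}}{k_j!}\le e^{-3(k-1)}\prod_{1\le j\le\log_2k}e^{2^j}\le e^{-(k-1)} .$$
Summing over $k$ gives $\sum w_0\le2$.

For rules whose hidden symbols lie in $\mathcal A$, put
$$\omega(a\to bc)=\frac1{2\Lambda^2\rho(b)\rho(c)},\qquad \omega(a\to B)=\frac1{2T}.$$
Weighting by inverse rank is a standard device of universal coding [8]. Since $\sum_{b\in\mathcal A}1/\rho(b)\le\Lambda$, these numbers sum to at most $1$ for each head.

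A *layer* is a ranked alphabet together with a nonempty set $F$ of such rules. If $d_a$ rules of $F$ have head $a$, the layer has weight
$$w=w_0(\mathcal A,\rho)\prod_{a\in\mathcal A}2^{-d_a-1}d_a!\ \prod_{r\in F}\omega(r).$$
For one head, the sum of $d!\prod\omega$ over sets of $d$ rules is at most $1$. Hence the weights of all layers sum to at most $2$.

### B. Layer energy

Let $\tilde Q_r=Q_r\mathbf 1\{g_r^2\le4+\tau\}$. Then $\mathbb E\tilde Q_r=2\sqrt{(4+\tau)L/\pi}\le L$. The rules of a layer are distinct, and there is at least one, so
$$\Xi=\sum_{\rm layers}w\prod_{r\in F}\frac{\tilde Q_r}{L^2}$$
has mean at most $2/L$. With probability $1-O(1/L)$ we therefore have $\Xi\le1/2$ and, by Eq. (2), $\tilde Q=Q$. This event does not refer to any tree. The rest of the proof is deterministic.

### C. Layer entropy

Fix a tree. Let $\pi=(\pi_r)$ be the usage counts of some derivation, and let $D(\pi)$ be the number of derivations with these counts. Let $n_a$ be the sum of $\pi_r$ over rules with head $a$, which is the number of nodes labelled $a$.

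Read in preorder, a derivation is determined by the order in which each head uses its rules. Thus $D(\pi)$ is at most a product of multinomial coefficients. Write $\pi_{a,1}\ge\pi_{a,2}\ge\cdots$ for the counts with head $a$. Since $\sum_{j\le N^2+T}1/(j\Lambda)\le1$, the multinomial theorem gives
$$D(\pi)\le\prod_a\frac{n_a!}{\prod_j\pi_{a,j}!}\le\Lambda^\nu\prod_{a,j}j^{\pi_{a,j}}. \tag{9}$$

Order the symbols with $1$ first and the others by decreasing $n_a$, breaking ties by index. This defines $\rho$. For $1\le t\le\max_r\pi_r$, set
$$\mathcal A_t=\{1\}\cup\{a:n_a\ge t\},\qquad F_t=\{r:\pi_r\ge t\}.$$
Each $\mathcal A_t$ is an initial segment of the order. A rule used $t$ times has its head on $t$ distinct nodes, and likewise each of its hidden children. So $(\mathcal A_t,\rho,F_t)$ is a layer. Call its weight $w_t$.

The sequence of layers determines $\pi$, and rule $r$ lies in exactly $\pi_r$ of them. Therefore
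$$L^{-2\nu}\sum_\pi\prod_tw_t\prod_rQ_r^{\pi_r}\le\sum_{k\ge1}\Xi^k\le1. \tag{10}$$

We now bound the four kinds of factors in $\prod_tw_t$.

1. A symbol $a\ne1$ lies in at most $n_a$ alphabets, and $\rho(a)\le N$. So the factors $w_0$ have product at least $\prod_{i\ne{\rm root}}\rho(\sigma_i)/(e^3N)$.
2. The factors $\omega$ have product $2^{-\nu}\Lambda^{-2n}T^{-\ell}\prod_{i\ne\rm root}\rho(\sigma_i)^{-1}$.
3. The powers of two have product at least $2^{-3\nu}$, because $\sum_t|F_t|=\nu$ and $\sum_t|\mathcal A_t|\le2\nu$.
4. The factorials have product $\prod_{a,j}j^{\pi_{a,j}}$, because $d_a\ge j$ in exactly $\pi_{a,j}$ layers.

The ranks cancel between the first two items. There are $2n$ non-root nodes, so Eq. (9) gives
$$\prod_tw_t\ge D(\pi)\,N^{-2n}T^{-\ell}\,(16e^3\Lambda^2)^{-\nu}.$$
Insert this in Eq. (10). Since $(16e^3\Lambda^2L^2)^\nu\le L^{9\ell}$ for large $N$, Lemma 1 follows. ∎

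## IV. Dominant derivations

**Lemma 2.** *Fix $c>0$. With probability $1-O(1/L)$, for every tree and every $(u,v)\in K_W$ with $u,v\ge c$,*
$$\log Z(\mathcal T)\ge L\,J(u,v)-C\ell\log L .$$

Round $u$ and $v$ down to multiples of $1/L$. This keeps them in $K_W$, changes $LJ$ by $O(\ell)$, and leaves $O(L^2)$ pairs to consider.

Call a branching rule *good* if $g_r\ge u-C_1\eta$, and a lexical rule good if $g_r\ge v-C_1\eta$. By Eq. (1), for a large enough constant $C_1$ these events have probabilities at least $L^8N^{-u^2}$ and $L^8N^{-v^2}$.

### A. Decomposition into blocks

Let $R=\lceil L\rceil$. Repeatedly choose a lowest node whose remaining subtree has at least $R$ nodes, call it a *cut*, and delete that subtree. There are at most $\nu/R$ cuts, all of them branches. The other nodes form connected *blocks* of fewer than $R$ nodes.

Working upward from the leaves, define
$$b_i=\begin{cases}\tau-v^2&i\text{ a leaf},\\ 2-u^2-f_j-f_k&i\text{ a branch with children }j,k.\end{cases}$$
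At a cut, put $f_i=0$. Elsewhere put $f_i=(-b_i)_+$ and $e_i=(b_i)_+$. We will find about $N^{1-f_i}$ symbols usable at $i$, each with at least $N^{e_i}$ good rules.

Let $f=(v^2-\tau)_+\le1$, and let $\ell_i$ count the leaves of the original subtree at $i$. Then
$$f_i\le f\,(\ell-\ell_i)/n .$$
This is immediate at leaves and cuts. At other nodes it follows by induction from $\ell_i=\ell_j+\ell_k$ and $u^2-2\le-f\ell/n$, which holds on $K_W$. In particular,
$$f_i\le1\ \text{ for all }i,\qquad f_{\rm root}=0. \tag{11}$$
Summing the definitions gives
$$\sum_{i\ \rm not\ cut}e_i=S(u,v)-\sum_{i\ \rm cut}b_i\ge S(u,v)-2\nu/R. \tag{12}$$

### B. Selection of symbols

At a cut, set $\mathcal B_i=\{1,\dots,N\}$. For every other node we construct a set $\mathcal B_i$ with two properties.

* If $i$ is the root then $\mathcal B_i=\{1\}$. Otherwise $|\mathcal B_i|\ge N^{1-f_i}/L^2$.
* Each $a\in\mathcal B_i$ heads at least $N^{e_i}$ good rules of the kind needed at $i$. If $i$ is a branch, their children lie in $\mathcal B_j\times\mathcal B_k$.

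Consider one block. Assign to its nodes, in preorder, disjoint classes of $\lfloor(N-1)/R\rfloor\ge N/(2L)$ symbols from $\{2,\dots,N\}$. The root, if present, gets the class $\{1\}$ instead.

Proceed upward. When $i$ is reached, the rules with heads in its class have not been examined. Conditionally on the sets already built, the numbers of suitable good rules of these heads are independent binomials, with mean at least $L^4N^{b_i}$. We use the Chernoff bound that a binomial of mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

If $b_i\ge0$, take the whole class as $\mathcal B_i$. This fails with probability at most $Ne^{-L^4/8}$. By Eq. (11), the root falls in this case.

If $b_i<0$, then $e_i=0$, and we take the heads that have at least one suitable rule. Each qualifies with probability at least $\frac12\min(1,L^4N^{-f_i})$. The mean number of such heads is therefore at least
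$$\tfrac14\min\big(N/L,\ L^3N^{1-f_i}\big)\ge L^3/4,$$
where we used $f_i\le1$. Half of this mean exceeds $N^{1-f_i}/L^2$, so the step fails with probability at most $e^{-L^3/32}$.

The construction depends only on $(u,v)$ and on the type of the block: its shape, the positions of its leaves and adjoining cut children, and whether it contains the root. There are at most $2\cdot5^R=e^{O(L)}$ types. By a union bound, with probability $1-e^{-cL^3}$ it succeeds for all pairs and types that satisfy Eq. (11), and hence for all trees.

Now build derivations downward from the root. At a cut, use any one rule with children in $\mathcal B_j\times\mathcal B_k$; its score is bounded by Eq. (2). At any other node, use any of the suitable good rules. This gives at least $N^{\sum e_i}$ distinct derivations, each of log-weight at least
$$L(\beta nu+\gamma\ell v)-C\ell\log L-CL\nu/R .$$
Equation (12) completes the proof of Lemma 2. ∎

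Let $G(\beta,s)=\max_{0\le u\le\sqrt s}(s-u^2+\beta u)$ be the REM free energy. Counting good rules in a whole row, as in the case $b_i\ge0$, also shows that with probability $1-O(1/L)$, for every $a$,
$$\log\sum_{b,c}e^{X_{abc}}\ge L\,G(\beta,2)-C\log L,\qquad \log\sum_Be^{Y_{aB}}\ge L\,G(\gamma,\tau)-C\log L. \tag{13}$$

## V. Thermodynamics

We now prove Theorem 1 on the intersection of the events above. In either model, let $U$ and $\bar U$ be the mean and root-mean-square score of a uniformly chosen branch in a random derivation. Define $V$ and $\bar V$ likewise for leaves. Thus $U\le\bar U$ and $V\le\bar V$.

Any probability law on a finite set obeys the Gibbs inequality $H+\langle\Phi\rangle\le\log\sum e^\Phi$ for every function $\Phi$. With Lemma 1, this gives
$$H(\sigma,o)/L+n\bar U^2+\ell\bar V^2\le2n+\tau\ell+9\ell\eta. \tag{14}$$
Since $Q_r\ge1$, Lemma 1 also implies $\sum_\sigma\prod_{\rm branches}Q_{r(i)}\le N^{2n}L^{9\ell}$. Hence
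$$H(\sigma)/L+n\bar U^2\le2n+9\ell\eta. \tag{15}$$

### A. Free energy and energy in model W

Entropies are nonnegative, so Eqs. (2), (14) and (15) give $(1-C\eta)(\bar U,\bar V)\in K_W$. Since $K_W$ is convex and $J$ is quadratic,
$$J(u,v)\le J(u_*,v_*)-n(u-u_*)^2-\ell(v-v_*)^2\qquad\text{on }K_W .$$
In model W we have the identity
$$\log Z/L=H(\sigma,o)/L+\beta nU+\gamma\ell V. \tag{16}$$
Combining these facts with Eq. (14),
$$\frac{\log Z}L\le J(u_*,v_*)-n(\bar U-u_*)^2-\ell(\bar V-v_*)^2-\beta n(\bar U-U)-\gamma\ell(\bar V-V)+C\ell\eta .$$
Together with Lemma 2 at $(u_*,v_*)$, this proves Eq. (3). It also shows that each of the four subtracted terms is $O(\ell\eta)$.

The mean of $(g-u_*)^2$ over branches equals $(\bar U-u_*)^2+2u_*(\bar U-U)$, and similarly for leaves. This proves Eq. (4).

### B. Entropy in model W

Equations (3), (4) and (16) give $H(\sigma,o)/L=S(u_*,v_*)+O(\ell\sqrt\eta)$. Subtracting Eq. (15) and using $H(o|\sigma)\ge0$,
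$$H(o|\sigma)/L\ge\ell(\tau-v_*^2)_+-O(\ell\sqrt\eta).$$

For the reverse bound, put $\chi_{aB}=N^{-(\tau-g_{aB}^2)_+}\in[0,1]$. The Gaussian density and Eq. (1) give $\sum_B\mathbb E\chi_{aB}\le2\sqrt{\tau L/\pi}+1\le L$. Hence $\mathbb E\exp(\sum_B\chi_{aB})\le e^{2L}$. Outside an event of probability $Ne^{2L-L^2}$, we therefore have $\sum_B\chi_{aB}\le L^2$ for all $a$.

The Gibbs inequality in each row now gives, at every leaf $i$,
$$H(o_i|\sigma_i)\le L\big\langle(\tau-g_{r(i)}^2)_+\big\rangle+2\log L .$$
The function $(\tau-g^2)_+$ is Lipschitz. Summing over leaves and using Eq. (4) gives the matching upper bound. So, up to $O(\ell\sqrt\eta)$,
$$H(o|\sigma)/L=\ell(\tau-v_*^2)_+,\qquad H(\sigma)/L=n(2-u_*^2)-\ell(v_*^2-\tau)_+ . \tag{17}$$

Let $(u_0,v_0)$ be given by Eq. (6) with $\kappa=1$, so that $\phi=(v_0^2-\tau)_+$. There are two cases.

* If $S(u_0,v_0)\ge0$, then $(u_*,v_*)=(u_0,v_0)$. Moreover $\beta^2/4>2$ is then possible only if $\phi=0$.
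* If $S(u_0,v_0)<0$, then $\gamma^2/4>\tau$ and $n(2-\beta^2/4)<\ell\phi$. Also $S(u_*,v_*)=0$, which forces $v_*^2\ge\tau$, so both expressions in Eq. (17) vanish.

In either case those expressions equal $\ell(\tau-\gamma^2/4)_+$ and $(n(2-\beta^2/4)-\ell\phi)_+$. This is Eq. (5).

### C. Model P

Put $h=H(\sigma)/(nL)$ and $h'=H(o|\sigma)/(\ell L)$. Each entropy is the mean of a sum of negative log-probabilities of rules, so Eq. (13) gives
$$h+\beta U\ge G(\beta,2)-C\eta,\qquad h'+\gamma V\ge G(\gamma,\tau)-C\eta .$$
By Eq. (15), $h+\bar U^2\le2+C\eta$. In particular $\bar U^2\le2+C\eta$, and concavity gives as before
$$h+\beta U\le G(\beta,2)-(\bar U-u_*)^2-\beta(\bar U-U)-(2-\bar U^2-h)+C\eta .$$
Each of the three subtracted terms is at least $-C\eta$, so each is $O(\eta)$.

In particular $h+\bar U^2=2+O(\eta)$. Subtracting this from Eq. (14) leaves $h'+\bar V^2\le\tau+C\eta$. The same argument now applies to $(h',V,\bar V)$. We obtain Eq. (4), together with $h=2-u_*^2+O(\sqrt\eta)$ and $h'=\tau-v_*^2+O(\sqrt\eta)$. This completes the proof of Theorem 1. ∎

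### D. Entropy of the frozen phase

From here on we consider model P at fixed $0<x<1/8$, and write $\alpha=\sqrt{8x}$. Let $\zeta^N_1\ge\zeta^N_2\ge\cdots$ be the ranked probabilities of a branching row. By symmetry, they are independent of the uniformly random ordering of the pairs $(b,c)$ that carry them.

We use two classical facts. The ranked Gibbs weights of a frozen REM converge in law to a Poisson–Dirichlet sequence $(\zeta_j)$, here of parameters $(\alpha,0)$ [9]. This sequence has positive entries, and a size-biased pick from it has law ${\rm Beta}(1-\alpha,\alpha)$ [10]. Thus
$$z(s)\equiv\mathbb E\sum_j\zeta_j^s=\frac{\Gamma(s-\alpha)}{\Gamma(s)\Gamma(1-\alpha)},\qquad s>\alpha .$$
The Appendix proves that, for each $s>\alpha$,
$$z_N(s)\equiv\mathbb E\sum_j(\zeta^N_j)^s\to z(s),\qquad \lim_{I\to\infty}\limsup_{N\to\infty}\mathbb E\sum_{j>I}(\zeta_j^N)^s=0. \tag{18}$$

**Theorem 2.** *In model P with $0<x<1/8$, for any deterministic sequence of trees with $\ell\to\infty$ and height at most $N^{1/3}$,*
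$$H_d\to\tfrac12\big[\psi(1)-\psi(1-\sqrt{8x})\big]$$
*in probability as $N\to\infty$, where $\psi$ is the digamma function.*

As $\alpha\to1$, this has the pole $1/(2-2\alpha)$ found in Ref. [3]. As $x\to0$ it behaves as $\pi^2\sqrt{8x}/12$, which replaces the semi-annealed form ${\rm const}+\frac14\log8x$. The same digamma difference sets the mixing time of heavy-tailed random Markov chains in the work of Bordenave, Caputo and Salez [11]. Like them, we reveal the disorder along a trajectory.

*Proof.* By the chain rule, $2H_d$ is the mean entropy of the row of $\sigma_i$, for a uniformly chosen branch $i$. Split each row entropy into the part $h_I\le I$ due to its $I$ largest entries and a remainder.

Take two independent uniform branches, in two derivations that are independent given the grammar. Generate their ancestral paths together with the grammar. At each step, reveal the ranked weights of the current row, choose a rank, and reveal the pair of that rank, reusing anything already revealed.

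At most $2N^{1/3}$ pairs are revealed. Except with probability $O(N^{-1/3})$, the exploration therefore agrees with an ideal one in which every newly revealed symbol is new.

In the ideal exploration, the endpoint of one path lies on the other only if their rank choices agree along the shorter path. If that path has length $d$, this has probability at most $z_N(2)^d$. Now $z_N(2)\to1-\alpha<1$. Also $d\to\infty$ in probability, since fewer than $2^k$ nodes have depth below $k$. So with probability $1-o(1)$ the two endpoints have distinct, unrevealed rows.

The first and second moments of the contribution of $h_I$ to $2H_d$ consequently converge to $-\mathbb E\sum_{j\le I}\zeta_j\log\zeta_j$ and its square. This contribution therefore converges in probability.

A row entropy is at most $2L$, and $-t\log t\le C_st^s$ for $\alpha<s<1$. Exploring a single path thus bounds the mean contribution of the remainder by
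$$C_s\,\mathbb E\sum_{j>I}(\zeta^N_j)^s+O(LN^{-1/3}).$$
Letting $I\to\infty$ and using Eq. (18), we find $2H_d\to-z'(1)=\psi(1)-\psi(1-\alpha)$. ∎

## VI. Rule use in a corpus

Now let trees be generated as in Ref. [3]. Each node independently emits a word with probability $p_E$ and branches with probability $q=1-p_E$. Let $p$ be the number of distinct branching rules in $m$ independent sentences from one grammar.

**Theorem 3.** *In model P, fix $0<x<1/8$ and $1/2<p_E<1$. If $N,m\to\infty$ with $m=O(N)$, then $\log p/\log m\to\theta$ in probability, where $\theta$ is the unique solution in $(\alpha,1)$ of*
$$2(1-p_E)^\theta\,\Gamma(\theta-\alpha)=\Gamma(\theta)\,\Gamma(1-\alpha).$$

The solution exists and is unique because $2q^sz(s)$ decreases continuously from $\infty$ to $2q<1$ on $(\alpha,1]$.

Ref. [3] predicts the exponent $\alpha$, and $p$ of order $N$ for a corpus of length of order $N$. At fixed $p_E$, Theorem 3 gives instead $p=N^{\theta+o(1)}=o(N)$ for such a corpus. It does not exclude the prediction when sentence lengths diverge with $N$.

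The proof treats the corpus as an occupancy scheme on a multiplicative cascade, of the kind studied by Bertoin [12]. The number $\theta$ is the Malthusian exponent [13] of the associated branching process.

### A. Upper bound

A *route* of depth $d$ consists of $d$ left/right choices and branching rules $r_0,\dots,r_d$ with distinct heads. The first head is $1$, and each later head is the indicated child of the preceding rule. A sentence contains the route with probability $w=\prod_jqM_{r_j}$. The corpus contains it with probability at most $\min(1,mw)\le(mw)^s$, for any $s\in(\theta,1)$.

Distinct rows are independent, so the mean number of routes in the corpus is at most
$$m^s\sum_{d\ge0}2^d\big(q^sz_N(s)\big)^{d+1}=O(m^s),$$
by Eq. (18).

Every branch that does not end a route has a repeated symbol on its ancestral path. Averaged over the grammar, each step before the first repetition produces a uniform symbol. So the mean number of such branches is at most $m\sum_d(2q)^dd^2/N=O(1)$. Thus $\mathbb Ep=O(m^s)$, and Markov's inequality gives the upper bound.

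### B. Lower bound

Fix $s\in(\alpha,\theta)$ and $\delta>0$. Choose $I$ with $2q^s\,\mathbb E\sum_{j\le I}\zeta_j^s>1$.

Cover nearly all the probability of $(\zeta_1,\dots,\zeta_I)$ by finitely many small disjoint boxes with positive lower corners and null boundaries. Define a random vector $\xi$ that equals the lower corner of each box with slightly less than the probability of that box, and equals $0$ otherwise.

Consider a branching process started from one individual of weight $1$. An individual of weight $w$ draws a copy of $\xi$. If $\xi=0$ it has no children. Otherwise it has two children of weight $wq\xi_j$ for each $j\le I$. With a fine enough approximation, $2q^s\,\mathbb E\sum_j\xi_j^s>1$ and the process survives with probability at least $1-\delta$.

*Growth.* The mean of $\sum w^s$ over generation $t$ grows exponentially in $t$, while only polynomially many weights are possible. So for some $t$ and $\bar w<1$, the mean number $\mu$ of individuals of weight $\bar w$ in generation $t$ exceeds $\bar w^{-s}$.

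Iterating this selection gives a Galton–Watson process with bounded offspring and mean $\mu>1$. Its normalized population is an $L^2$-bounded martingale, so with positive probability its $k$th generation has size of order $\mu^k$. On survival of the original process, generation sizes diverge, and almost surely some individual founds such a line. Since $\mu>\bar w^{-s}$, for all large $m$ at least $k_m=\lceil m^s\rceil$ individuals then have weight at least $1/m$.

*Embedding in the grammar.* Start from symbol $1$. Examine, one at a time, up to $k_m$ individuals of weight at least $1/m$. For each, reveal the $I$ most probable rules of its symbol.

Since $k_m=o(N)$, their $2I$ children are distinct and new with conditional probability $1-o(1)$, independently of the ranked weights. For large $N$, convergence of the box probabilities therefore lets us draw, with auxiliary randomness, an exact independent copy of $\xi$ such that

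* $\xi_j\le\zeta^N_j$ for all $j\le I$, and
* $\xi\ne0$ only if the children are distinct and new.

The weight of an individual is then a lower bound on the probability that a sentence reaches its symbol. With probability at least $1-2\delta$, we obtain $k_m$ distinct symbols, each of which heads a branch of a sentence with probability at least $q/m$.

*Sampling.* Read the sentences in order. While fewer than $k_m/2$ of these heads have appeared, the next sentence contains on average at least $qk_m/(2m)$ new ones. Sentence size has an exponential tail, so sizes above $\log^2m$ contribute $o(1/m)$ to this mean. The next sentence therefore contains a new head with probability at least $k_m/(m\log^3m)$.

Comparison with a binomial gives $p\ge k_m/(2\log^3m)$ with conditional probability $1-o(1)$. Since $s<\theta$ and $\delta$ were arbitrary, Theorem 3 follows. ∎

## VII. Conclusion

To leading order, the quenched thermodynamics of the RLM is governed by a variational problem in two variables, uniformly over all trees. Repetition of rules does not alter this problem. Normalization does: it separates the hidden and surface layers, which in a weighted grammar compete for the symbols at the leaves.

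Several questions remain. In model W we have shown that the frozen entropy rate is $o(\log N)$, but not that it is bounded. We have not treated the entropy of the words alone, or Zipf's law. It would also be useful to determine rule use when $p_E\to1/2$ jointly with $N\to\infty$.

## Appendix: Moments of a frozen row

We prove Eq. (18). Let $\bar F(t)=\mathbb P(X>t)$, and define $X_*$ by $N^2\bar F(X_*)=1$. Then $X_*$ is of order $L$, and $2\tilde\epsilon_dX_*\to\alpha$.

The hazard rate $-\bar F'/\bar F$ is increasing, is at least $2\tilde\epsilon_dt$ at $t$, and takes a value $\alpha_N\to\alpha$ at $X_*$. Hence, for large $N$,
$$N^2\bar F(X_*-t)\le e^{\alpha_Nt}\quad(t\in\mathbb R),\qquad N^2\bar F(X_*-t)\ge e^{\alpha t/3}\quad(0\le t\le X_*/2).$$

Consider one entry $X$ of a row, and let $X'$ be the largest of the others. The second bound gives
$$\mathbb P(X'<X_*-t)\le\exp\big(-\tfrac12e^{\alpha t/3}\big),\qquad 0\le t\le X_*/2 .$$
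The normalized entry is at most $\min(1,e^{X-X'})$, and
$$\mathbb E\big[\min(1,e^{s(X-X')})\,\big|\,X'\big]=\int_0^\infty se^{-st}\bar F(X'-t)\,dt .$$
The first bound therefore gives, for $s>\alpha$,
$$z_N(s)\le\frac s{s-\alpha_N}\,\mathbb E\big[e^{\alpha_N(X_*-X')};\,X'\ge X_*/2\big]+N^2\,\mathbb P(X'<X_*/2)=O(1).$$

Finally, choose $s'\in(\alpha,s)$. Since $\zeta^N_j\le1/j$,
$$\mathbb E\sum_{j>I}(\zeta^N_j)^s\le I^{s'-s}z_N(s').$$
This proves the second statement of Eq. (18). The first follows because the sum of the first $I$ terms is bounded and converges in law. ∎
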